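# A short convergence proof for two algorithms for minimization over equilibrium and fixed point sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Liou and Kang introduced an implicit and an explicit algorithm for finding the minimum-norm common solution of an equilibrium problem and a fixed point problem in a Hilbert space. We give a short proof of both of their strong convergence theorems. The setting is theirs: a monotone bifunction satisfying the usual conditions, an $\alpha$-inverse-strongly monotone mapping with step $r\in(0,2\alpha)$, a nonexpansive mapping, and a nonempty set of common solutions. The proof rests on one estimate for a single step, valid uniformly on the whole domain, from which each theorem follows in a few lines. It uses neither asymptotic regularity nor any auxiliary lemma on real sequences. For the explicit algorithm it needs only $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, so the original hypothesis $\alpha_{n+1}/\alpha_n\to1$ can be dropped.

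**MSC:** 47J25; 47H05; 47H09; 65J15

**Keywords:** minimum-norm solution; equilibrium problem; nonexpansive mapping; viscosity approximation; strong convergence

## 1 Introduction

This paper concerns the problem of finding $x^*\in\Gamma$ with

$$\|x^*\|=\min_{x\in\Gamma}\|x\|,\qquad \Gamma:=\operatorname{Fix}(S)\cap EPA. \tag{1.1}$$

Here $S$ is a nonexpansive self-mapping of a closed convex set $C$ in a real Hilbert space $H$, and $EPA$ consists of the points $z\in C$ satisfying

$$F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C, \tag{1.2}$$

for a monotone bifunction $F$ and an $\alpha$-inverse-strongly monotone mapping $A$. Constrained least-squares problems lead to (1.1), while (1.2) covers convex minimization and variational inequalities [1, 2].

The methods for (1.1) descend from the implicit scheme of Browder [3], the explicit scheme of Halpern [4] and the viscosity method of Moudafi [5]. Combettes and Hirstoaga [6] developed resolvent methods for equilibrium problems, and Takahashi and Takahashi [7] treated (1.2) together with a fixed point problem. Yao and Liou [8] solved (1.1) by algorithms containing the projection onto $C$. Yao, Liou and Kang [1] then removed the projection. In terms of the resolvent $T_r$ of $F$, a contraction $f$ and the mappings

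$$W_t=\mu S+(1-\mu)T_r\bigl(tf+(1-t)I-rA\bigr),$$

their two algorithms are

$$x_t=W_tx_t\qquad\text{and}\qquad x_{n+1}=W_{\alpha_n}x_n. \tag{1.3}$$

They proved that both converge strongly to the solution of a variational inequality on $\Gamma$, which solves (1.1) when $f=0$ [1, Theorems 3.3 and 3.5]. There are two reasons to look for another proof.

**Reason 1** The argument in [1] treats the two algorithms separately. For each, it proves boundedness and then shows, one at a time, that several residuals vanish. For the explicit algorithm it also needs $x_{n+1}-x_n\to0$, which is obtained from Xu's lemma [9] and the hypothesis $\alpha_{n+1}/\alpha_n\to1$. May [10] follows the same pattern for a related pair of schemes.

**Reason 2** The shortest route we know for iterations of this kind avoids the step $x_{n+1}-x_n\to0$ by means of Maingé's lemma [11], or its variants due to Saejung and Yotkaew [12] and He and Yang [13]. It commonly allows conditions on the parameters to be removed. For results in this direction, see Zhang and Wang [14] on the scheme of [7], Aoyama [15], and, in finite dimensions, Barros *et al.* [16]. This route still requires a bound on the iterates and a lemma dealing with the possible oscillation of $\|x_n-x^*\|$. It also leaves the implicit algorithm to a separate argument.

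We study the mappings $W_t$ instead of their orbits. Under the assumptions of [1], listed in Section 3, we show that there is a constant $\gamma\in(0,1)$ such that, for each $\varepsilon>0$ and all sufficiently small $t\ge0$,

$$\|W_tx-x^*\|^2-\varepsilon\le(1-\gamma t)\bigl(\|x-x^*\|^2-\varepsilon\bigr),\quad\forall x\in C, \tag{1.4}$$

where $x^*$ solves the variational inequality just mentioned. Putting $x=x_t$ proves the first theorem. Iterating (1.4) proves the second, assuming only $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Since (1.4) holds on all of $C$, neither algorithm has to be shown bounded, and the oscillation of $\|x_n-x^*\|$ plays no role.

**Remark 1.1** The ingredients are classical. Proposition 3.1 is the usual calculation for a forward-backward step (see [17]), with the viscosity term kept in it. Proposition 3.2 uses the convergence argument for exterior penalty methods, together with Opial's proof of demiclosedness [18]. A linear term is similarly balanced against a penalty by Attouch and Czarnecki [19] and by Boţ and Csetnek [20], under integrability or summability assumptions. That approximate fixed points nearly satisfy the limiting variational inequality is also an idea in Kohlenbach's analysis [21]. The contribution here is to combine these ideas into the uniform estimate (1.4), which we have not seen in the literature.

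## 2 Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $f:C\to H$ is a *$\rho$-contraction* if it is Lipschitz with constant $\rho\in[0,1)$. A mapping with Lipschitz constant $1$ is *nonexpansive*. Given $\alpha>0$, we call $A:C\to H$ *$\alpha$-inverse-strongly monotone* if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

The conditions on $F:C\times C\to\mathbb R$ are the following, for all $x,y,z\in C$:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

We use three textbook facts. The first is the Banach contraction principle. The second is that a bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. The third is that the projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and that $p=P_Ka$ exactly when $p\in K$ and $\langle a-p,x-p\rangle\le0$ for all $x\in K$.

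The only other result we quote is the existence theorem of Blum and Oettli. Its sole purpose is to ensure that the algorithms are defined.

**Lemma 2.1** ([2]; see also [6, Lemma 2.12]) *If $F$ satisfies* (H1)-(H4) *and $r>0$, then for every $a\in H$ some $p\in C$ satisfies*

$$F(p,y)+\frac1r\langle y-p,p-a\rangle\ge0,\quad\forall y\in C. \tag{2.1}$$

Suppose that $p$ corresponds to $a$ and $q$ to $b$. Test the inequality for $p$ at $y=q$ and the inequality for $q$ at $y=p$. Adding and using (H2), we get

$$\|p-q\|^2\le\langle a-b,p-q\rangle. \tag{2.2}$$

In particular, $p$ is determined by $a$. We write $p=T_ra$.

## 3 Main results

The standing assumptions are those of [1]:

1. $S:C\to C$ is nonexpansive, $A:C\to H$ is $\alpha$-inverse-strongly monotone, and $f:C\to H$ is a $\rho$-contraction;
2. $F$ satisfies (H1)-(H4);
3. $r\in(0,2\alpha)$ and $\mu\in(0,1)$;
4. $\Gamma=\operatorname{Fix}(S)\cap EPA$ is nonempty.

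Put

$$\kappa=1-\frac r{2\alpha},\qquad\sigma=1-\rho,\qquad\gamma=(1-\mu)\sigma.$$

For $t\in(0,\kappa)$, the implicit algorithm asks for $x_t,u_t\in C$ such that

$$\begin{cases}F(u_t,y)+\frac1r\bigl\langle y-u_t,u_t-(tf+(1-t)I-rA)x_t\bigr\rangle\ge0,&\forall y\in C,\\ x_t=\mu Sx_t+(1-\mu)u_t.\end{cases} \tag{3.1}$$

For $t\in[0,1]$, define self-mappings of $C$ by

$$U_t=T_r\bigl(tf+(1-t)I-rA\bigr),\qquad W_t=\mu S+(1-\mu)U_t.$$

Then (3.1) says that $u_t=U_tx_t$ and $x_t=W_tx_t$. Comparing (1.2) with (2.1) shows that $EPA=\operatorname{Fix}(U_0)$.

Everything we need to know about $U_t$ is contained in one inequality.

**Proposition 3.1** *For $x,y\in C$ and $s,t\in[0,1]$, the vectors $d=x-y$ and $e=U_tx-U_sy$ satisfy*

$$(1+\sigma t)\|e\|^2+(\kappa-t)\|d-e\|^2\le(1-\sigma t)\|d\|^2+2(t-s)\langle f(y)-y,e\rangle. \tag{3.2}$$

*Proof* By (2.2),

$$\|e\|^2\le(1-t)\langle d,e\rangle+t\langle f(x)-f(y),e\rangle-r\langle Ax-Ay,e\rangle+(t-s)\langle f(y)-y,e\rangle.$$

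Multiply by $2$ and substitute

$$\begin{aligned}
2\langle d,e\rangle&=\|d\|^2+\|e\|^2-\|d-e\|^2,\\
2\langle f(x)-f(y),e\rangle&\le\rho\bigl(\|d\|^2+\|e\|^2\bigr),\\
-2\langle Ax-Ay,e\rangle&\le2\langle Ax-Ay,d-e\rangle-2\alpha\|Ax-Ay\|^2\le\frac1{2\alpha}\|d-e\|^2.
\end{aligned}$$

Collecting terms gives (3.2). □

Taking $s=t$ in (3.2), we see that $U_0$ is nonexpansive and that $U_t$ is a contraction for $t\in(0,\kappa)$. For such $t$, the mapping $W_t$ is also a contraction, so (3.1) has exactly one solution.

Next we identify the limit. For any nonexpansive $R:C\to C$,

$$\operatorname{Fix}(R)=\{z\in C:\|z-Rx\|\le\|z-x\|\ \text{for all }x\in C\}$$

(take $x=z$ for the inclusion $\supset$). This set is an intersection of $C$ with closed half-spaces. Hence $\Gamma=\operatorname{Fix}(S)\cap\operatorname{Fix}(U_0)$ is closed and convex, and the contraction $P_\Gamma f$ has a unique fixed point $x^*$. Equivalently, $x^*$ is the unique solution of

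$$x^*\in\Gamma,\qquad\langle(I-f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Gamma. \tag{3.3}$$

If $f=0$, then $x^*=P_\Gamma0$, which is the solution of (1.1).

We can now prove the uniform estimate.

**Proposition 3.2** *For every $\varepsilon>0$ there is $\delta\in(0,\kappa)$ such that*

$$\|W_tx-x^*\|^2\le(1-\gamma t)\|x-x^*\|^2+\gamma t\varepsilon,\quad\forall x\in C,\ \forall t\in[0,\delta]. \tag{3.4}$$

*Proof* Put $v=f(x^*)-x^*$ and

$$\varphi(z)=2\langle v,z-x^*\rangle-\sigma\|z-x^*\|^2.$$

Let $x\in C$ and $z=U_tx$. Since $U_0x^*=x^*$, inequality (3.2) with $y=x^*$ and $s=0$ reads

$$\|z-x^*\|^2\le(1-\sigma t)\|x-x^*\|^2+t\varphi(z)-(\kappa-t)\|x-z\|^2.$$

Together with $\|Sx-x^*\|\le\|x-x^*\|$, this gives

$$\begin{aligned}
\|W_tx-x^*\|^2&=\mu\|Sx-x^*\|^2+(1-\mu)\|z-x^*\|^2-\mu(1-\mu)\|Sx-z\|^2\\
&\le(1-\gamma t)\|x-x^*\|^2+(1-\mu)\bigl[t\varphi(z)-(\kappa-t)\|x-z\|^2-\mu\|Sx-z\|^2\bigr].
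\end{aligned}$$

Suppose that no $\delta$ works for some $\varepsilon>0$. Then there are $t_k\in[0,\kappa)$ with $t_k\to0$, and points $y_k\in C$, such that $z_k=U_{t_k}y_k$ satisfies

$$(\kappa-t_k)\|y_k-z_k\|^2+\mu\|Sy_k-z_k\|^2<t_k\bigl(\varphi(z_k)-\sigma\varepsilon\bigr). \tag{3.5}$$

The left side is nonnegative, so $\varphi(z_k)>\sigma\varepsilon>0$. This forces $\|z_k-x^*\|<2\|v\|/\sigma$. The right side of (3.5) therefore tends to $0$, and so

$$y_k-z_k\to0,\qquad Sy_k-z_k\to0. \tag{3.6}$$

Passing to a subsequence, assume that $z_k\rightharpoonup w\in C$. The nonexpansivity of $S$, and (3.2) with $x=y_k$, $y=w$, $s=0$, give respectively

$$\begin{aligned}
\|z_k-Sw\|&\le\|y_k-w\|+\|z_k-Sy_k\|,\\
\|z_k-U_0w\|^2&\le\|y_k-w\|^2+2t_k\langle f(w)-w,z_k-U_0w\rangle.
\end{aligned}$$

By (3.6) and the boundedness of $\{z_k\}$, for both $q=Sw$ and $q=U_0w$ we obtain

$$\|w-q\|^2=\lim_{k\to\infty}\bigl(\|z_k-q\|^2-\|z_k-w\|^2\bigr)\le0,$$

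where the equality comes from $z_k\rightharpoonup w$. Thus $w\in\Gamma$. But then (3.3) yields

$$\sigma\varepsilon<\varphi(z_k)\le2\langle v,z_k-x^*\rangle\to2\langle v,w-x^*\rangle\le0,$$

a contradiction. □

The first convergence theorem of [1] follows at once.

**Theorem 3.3** *Under assumptions 1-4, the net $\{x_t\}$ defined by* (3.1) *converges strongly, as $t\to0+$, to the unique solution $x^*$ of* (3.3). *For $f=0$, the limit solves* (1.1).

*Proof* Given $\varepsilon>0$, take $x=x_t=W_tx_t$ in (3.4). This gives $\|x_t-x^*\|^2\le\varepsilon$ for all $t\in(0,\delta]$. □

We turn to the explicit algorithm of [1].

**Algorithm 3.4** Choose $x_0\in C$ and $\{\alpha_n\}\subset[0,1]$. For $n\ge0$, determine $u_n,x_{n+1}\in C$ from

$$\begin{cases}F(u_n,y)+\frac1r\bigl\langle y-u_n,u_n-(\alpha_nf+(1-\alpha_n)I-rA)x_n\bigr\rangle\ge0,&\forall y\in C,\\ x_{n+1}=\mu Sx_n+(1-\mu)u_n.\end{cases} \tag{3.7}$$

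**Theorem 3.5** *Under assumptions 1-4, if $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$, then the sequence $\{x_n\}$ defined by* (3.7) *converges strongly to the unique solution $x^*$ of* (3.3). *For $f=0$, the limit solves* (1.1).

*Proof* Given $\varepsilon>0$, take $\delta$ from Proposition 3.2, and choose $N$ with $\alpha_n\le\delta$ for all $n\ge N$. Since $x_{n+1}=W_{\alpha_n}x_n$, iterating (3.4), written in the form (1.4), gives

$$\|x_{n+1}-x^*\|^2-\varepsilon\le\bigl(\|x_N-x^*\|^2-\varepsilon\bigr)\prod_{j=N}^n(1-\gamma\alpha_j),\quad n\ge N.$$

The product tends to $0$ because $\sum_j\alpha_j=\infty$. Hence $\limsup_n\|x_n-x^*\|^2\le\varepsilon$ for every $\varepsilon>0$. □

**Remark 3.6** Theorem 3.5 contains [1, Theorem 3.5], which assumes in addition that $\alpha_{n+1}/\alpha_n\to1$. Both remaining conditions are necessary for convergence to $x^*$ for all data, as they are for Halpern's iteration [4]. To see this, take $H=C=\mathbb R$ and let $F$, $A$ and $f$ be zero.

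- If $S=I$, then $x^*=0$ and $x_{n+1}=(1-(1-\mu)\alpha_n)x_n$. Convergence to $0$ from $x_0\ne0$ forces $\sum_n\alpha_n=\infty$.
- If $S\equiv1$, then $x^*=1$ and $x_{n+1}=\mu+(1-\mu)(1-\alpha_n)x_n$. Convergence to $1$ forces $\alpha_n\to0$.
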